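# A Sharp Dimension Threshold for Penalized Generative Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Wasserstein generative adversarial networks with a group Lasso penalty have been proposed for finding all predictors that affect the distribution of a response. The available guarantee requires the number of predictors to satisfy $p=o(\log^c n)$ for some $c<1$. We determine how far this requirement can be relaxed for Gaussian predictors, bounded Lipschitz generators, and the full class of 1-Lipschitz discriminators. The answer is governed by $r_n=\sqrt p\,n^{-1/p}$. For every limit of $r_n$, we identify the limit of the empirical loss, which interpolates between the Wasserstein distance and the mean absolute error. In each model with continuous conditional distributions, the fitted generator can be consistent if and only if $r_n\to0$. Selection is consistent up to $p=2\log n/\log\log n$. If 2 is replaced by any larger constant, the method becomes median regression and drops every predictor that leaves the conditional median unchanged. Additional noise draws do not move the threshold, and we give a model in which rescaling the predictors does not help either. For censored data with $p/\log n\to\infty$, the Kaplan–Meier weights asymptotically contribute only an additive constant to the loss.

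## 1 Introduction

A predictor can affect a response without moving its center, for example by changing its spread or skewness. Conditional generative models estimate the whole conditional distribution and so should detect such effects. The conditional Wasserstein generative adversarial network (WGAN) does this by matching the joint distribution of the predictors and a generated response to that of the data (Adler and Öktem, 2018; Liu et al., 2021).

With many predictors, a group penalty on the first-layer weights can be used to select the inputs of a network (Feng and Simon, 2017; Dinh and Ho, 2020). Wang, Huang and Ma (2024) brought this idea to the conditional WGAN and extended it to censored responses. Their selection guarantee assumes $p=o(\log^c n)$ with $c<1$, while their experiments use up to 1,000 predictors. This raises the question of whether the restriction comes from the proof or from the objective function.

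Earlier work bears on both sides of the question. Lei (2020) bounded the Wasserstein error of an empirical measure with explicit dependence on the dimension. For standard Gaussian data the bound is of order
$$r_n=\sqrt p\;n^{-1/p},$$
and Liu et al. (2021) stated bounds of the same form for the conditional WGAN. Such bounds give sufficient conditions only, since a poorly estimated loss may still have the right minimizer. For unconditional models, Bellemare et al. (2017) and Stanczuk et al. (2021) showed that sample Wasserstein losses can have wrong minimizers, and Zhu et al. (2020) gave an exponential sample size lower bound for a plug-in estimator of a Gaussian law. For conditional models, Adler and Öktem (2018) reported that the generator can lose its variability. Chemseddine et al. (2025) noted that forbidding transport between distinct predictor values forces the real and generated responses to be coupled independently. To our knowledge, these and other studies do not locate the dimension at which the conditional WGAN fails, or describe its loss near that dimension.

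This study answers both questions. First, we find the limit of the empirical loss whenever $r_n$ converges in $[0,\infty]$. Second, we show that $r_n\to0$ is necessary and sufficient for consistent estimation. Necessity holds in each individual model with continuous conditional distributions and for every tuning parameter. Third, we identify the selected variables on both sides of the threshold $2\log n/\log\log n$, without assuming a Łojasiewicz inequality. Finally, we examine censoring and rescaling. All results concern global minimizers with the full 1-Lipschitz discriminator class, which the discriminator networks in the theory of Wang et al. (2024) are designed to approximate.

## 2 Methods

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X\sim N(0,I_p)$, $p=p_n\to\infty$, and $|Y|\le B$. A *generator* is a measurable function $g(x,z)$ with values in $[-B,B]$. We write $G=g(X,Z)$, where $Z\sim N(0,I_m)$ is independent of $(X,Y)$. The conditional distribution of $Y$ is produced by a fixed Lipschitz generator $g^*$ whose important predictors are indexed by $S=\{1,\dots,p_s\}$. Norms are Euclidean, $X^{[j]}$ is the $j$-th coordinate of $X$, and $W$ is the 1-Wasserstein distance.

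### 2.1 Penalized WGAN

A generator network is written as $g_\theta(x,z)=h(Ax,z)$ with $\theta=(A,h)$. The matrix $A$ holds the first-layer weights of the predictors, and $h$ is the rest of the network. The group Lasso penalty is $J(\theta)=\sum_{j=1}^p\|A_j\|$, where $A_j$ is the $j$-th column. The parameter set $\Theta_n$, specified in the Appendix, allows growing width and depth but bounds $J(\theta)$ and the Lipschitz constant of $h$.

For each observation, draw $K=K_n\ge1$ independent noise vectors $Z_{il}$ and set $G_{il}=g(X_i,Z_{il})$. The empirical loss is
$$\widehat W_n(g)=\sup_{f\ \text{1-Lipschitz}}\Big\{\frac1{nK}\sum_{i,l}f(X_i,G_{il})-\frac1n\sum_i f(X_i,Y_i)\Big\}.\tag{1}$$
By duality, this is the Wasserstein distance between the generated and real samples. The estimator is a measurable minimizer, assumed to exist:
$$\hat\theta=(\hat A,\hat h)\in\arg\min_{\theta\in\Theta_n}\{\widehat W_n(g_\theta)+\lambda_nJ(\theta)\},\qquad\hat g=g_{\hat\theta}.\tag{2}$$
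With $K=1$, this is the first-stage objective of Wang et al. (2024) with the full Lipschitz discriminator class. Their second stage refits on the selected predictors and cannot recover one that has been dropped.

**Remark 1.** Some restriction on $h$ is needed for any positive result. Suppose that $K=1$, $\lambda_n>0$, and some $h$ satisfies $h(0,Z_{i1})=Y_i$ for all $i$. Then the minimum in (2) is zero, and every minimizer has $\hat A=0$. Our conditions and those of Wang et al. (2024) are not nested, and we use none of their results.

### 2.2 A family of limiting losses

For $0\le r<\infty$, let $c_r(a,b)=(r^2+\|a-b\|^2)^{1/2}$. For a pair $(a,b)$ of integrable random vectors, define
$$\mathcal T_r(a,b)=\inf_{s,\gamma}\Big\{\mathbb E[(1-s)\|a-b\|]+\int c_r\,d\gamma\Big\}.\tag{3}$$
Here $s$ ranges over random variables in $[0,1]$, and $\gamma$ ranges over measures with marginals $\mathbb E[s\mathbb 1\{a\in\cdot\}]$ and $\mathbb E[s\mathbb 1\{b\in\cdot\}]$. Since $s$ can be replaced by $\mathbb E[s\mid a,b]$, the value depends only on the joint law of $(a,b)$. Set
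$$W_r(g)=\mathcal T_r\big((X,G),(X,Y)\big),\qquad W_\infty(g)=\mathbb E|G-Y|.$$
By Lemma 1 in the Appendix, $W_0(g)=W(P_{X,G},P_{X,Y})$, and $W_r=W_\infty$ for $r\ge2B$.

*Rationale.* The two samples in (1) share their predictors. A generated point can be matched to its own observation at cost $|G_{il}-Y_i|$. Matching it to another observation requires a trip through the unimportant coordinates, in which the nearest neighbor is about $r_n$ away. At a slightly larger distance there are already enough neighbors to realize any prescribed matching of the other coordinates. In (3), $s$ is the fraction of mass that leaves its own observation.

## 3 Statistical Properties

### 3.1 Definition of consistency

For a generator $g$, let $Q^g_x$ be the law of $g(x,Z)$. A predictor is *important* for $g$ if $Q_x^g$ depends on that coordinate of $x$. Define
$$D(g,g')=\mathbb E\,W(Q_X^g,Q_X^{g'}).$$

**Definition 1.** The estimator is *consistent* if $D(\hat g,g^*)\to0$ in probability. It *selects* a fixed set $S^\circ$ if $\sum_{j\notin S^\circ}\|\hat A_j\|\to0$ in probability and, for some $c>0$, $\Pr(\|\hat A_j\|\ge c\text{ for all }j\in S^\circ)\to1$.

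In the latter case, thresholding the column norms at a small constant returns $S^\circ$ with probability tending to one. By Lemma 5, consistency is equivalent to $W_0(\hat g)\to0$ in probability.

The support of $Q_x^{g^*}$ is an interval, because $g^*$ is continuous. Hence the conditional median $g^{\rm med}(x)$ is unique. It is Lipschitz, and its important predictors form a set $S^{\rm med}\subseteq S$.

### 3.2 Limit of the empirical loss

Conditions 1–3 and all proofs are in the Appendix. The symbol $\lesssim$ hides a constant that does not depend on $n$, $p$, or $K$. Every result holds for an arbitrary sequence $K_n$.

**Theorem 1.** *Suppose that Conditions 1–2 hold and $r_n\to r\in[0,\infty]$. Then*
$$\epsilon_n:=\mathbb E\sup_{\theta\in\Theta_n}|\widehat W_n(g_\theta)-W_r(g_\theta)|\to0.$$
*Moreover, $\epsilon_n\lesssim\sqrt{r_n}$ if $r=0$, and $\epsilon_n\lesssim(\log n)^{-1/3}$ if $r>2B$.*

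### 3.3 Dimension threshold

We say that a conclusion holds when $\lambda_n\to0$ *slowly enough* if there is a deterministic $\bar\epsilon_n\to0$ such that it holds whenever $\lambda_n\to0$ and $\lambda_n/\bar\epsilon_n\to\infty$.

**Theorem 2.** *Suppose that Conditions 1–3 hold and $r_n\to r\in[0,\infty]$.*

*(i) If $r=0$ and $\lambda_n\to0$, the estimator is consistent. If $\lambda_n\to0$ slowly enough, it also selects $S$.*

*(ii) Suppose that $r>0$ and that the law of $Y$ given $X$ almost surely has no atoms. Then there is $c>0$ such that $\Pr\{D(\hat g,g^*)\ge c\}\to1$ for every choice of $\lambda_n\ge0$, including data-dependent choices.*

The proofs apply along subsequences. Thus, in every atomless model, some tuning makes (2) consistent if and only if $r_n\to0$. The next theorem describes what is estimated instead.

**Theorem 3.** *Suppose that Conditions 1–3 hold and $r_n\to r\in[0,\infty]$.*

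*(i) If $r>2B$ and $\lambda_n\to0$, then $D(\hat g,g^{\rm med})\to0$ in probability. If $\lambda_n\to0$ slowly enough, the estimator selects $S^{\rm med}$.*

*(ii) Suppose that $g^{\rm med}\equiv0$ and $\mathbb E|Y|>0$. There is a constant $r_c\in[\mathbb E|Y|,2B]$, depending only on the model and the generator classes, with the following properties. If $r>r_c$, then $D(\hat g,0)\to0$ in probability and $\lambda_nJ(\hat\theta)=O_P(\epsilon_n)$ for every $\lambda_n\ge0$. If $r<r_c$ and $\lambda_n\to0$, then $\Pr\{D(\hat g,0)\ge c\}\to1$ for some $c>0$.*

To express the threshold in terms of $p$, note that $r_n$ increases with $p$ and that, for fixed $\delta>0$,
$$r_n^2=\frac{2}{\log\log n}\ \text{ at }\ p=\frac{2\log n}{\log\log n},\qquad r_n^2=\frac{p}{(\log n)^{2/(2+\delta)}}\to\infty\ \text{ at }\ p=\frac{(2+\delta)\log n}{\log\log n}.\tag{4}$$
Theorems 2(i) and 3(i) therefore give the following.

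**Corollary 1.** *Suppose that Conditions 1–3 hold and $\lambda_n\to0$ slowly enough. If $p\le2\log n/\log\log n$, the estimator is consistent and selects $S$. If $p\ge(2+\delta)\log n/\log\log n$ for some $\delta>0$, the generator collapses to the conditional median and the estimator selects $S^{\rm med}$.*

## 4 Extension to survival data

Suppose now that $Y_i$ is a right censored time with event indicator $\Delta_i$, and that at least one event is observed. Wang et al. (2024) replace the second average in (1) by $\sum_i\omega_if(X_i,Y_i)$. In the order of the $Y_i$, the Kaplan–Meier weights are
$$\omega_{(i)}=\frac{\Delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\Delta_{(j)}}.$$
Their sum is at most one. We normalize it to one, since otherwise the supremum is infinite, and call the resulting loss $\widehat W_n^{\rm KM}$.

**Proposition 1.** *Suppose that the $X_i$ are independent $N(0,I_p)$ vectors, $|Y_i|\le B$, and $p/\log n\to\infty$. Let $C_n=W(n^{-1}\sum_i\delta_{X_i},\sum_i\omega_i\delta_{X_i})$. With probability tending to one, every generator $g$ satisfies*
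$$\Big|\widehat W_n^{\rm KM}(g)-C_n-\frac1{nK}\sum_{i,l}\Delta_i|G_{il}-Y_i|\Big|\le\frac{2B^2}{\sqrt p}.$$

Up to this error, the weights enter only through $C_n$, which does not involve $g$. What remains is unweighted least absolute deviation regression on the uncensored observations, with no correction for censoring.

## 5 Examples

In both examples, $m=1$ and $\varepsilon\sim N(0,1)$ is independent of $X$.

**M1.** *A smooth model in which one predictor changes the mean but not the median:*
$$Y=\tfrac B3\{2\tanh\varepsilon+\tanh^2(X^{[1]})\tanh^2\varepsilon\}.$$

The response is strictly increasing in $\varepsilon$ and vanishes at $\varepsilon=0$. Hence $S=\{1\}$ and $g^{\rm med}\equiv0$. By Hoeffding's inequality, ranking the sample covariances of $Y$ with $\tanh^2(X^{[j]})$ finds the important predictor whenever $\log p=o(n)$.

In contrast, when $r>2B$, Theorem 3(ii) shows that $\hat g$ converges to zero for every tuning. Consider the tuning $\lambda_n=n^{-1/(2(p+1))}$ of Wang et al. (2024). By (4), $\lambda_n\ge(\log n)^{-1/4}$ for large $n$. Thus $J(\hat\theta)=O_P((\log n)^{-1/12})$, and no predictor is selected. As $B$ is arbitrary, $r_n\to0$ is also necessary for a selection guarantee that covers all models and classes satisfying Conditions 1–3.

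One may try to repair the method by feeding $\tau_nX_i$ instead of $X_i$ to the discriminator, for example with $\tau_n=p^{-1/2}$. Denote this loss by $\widehat W_n^\tau$. The next model shows that this does not move the threshold in general.

**M2.** *A model with a random phase shift, where $\Phi$ is the standard normal distribution function:*
$$Y=\cos\{2\pi\Phi(X^{[1]})+\xi\},\qquad\xi=\min\{(\varepsilon-1)_+,|X^{[2]}|,1\}.$$

Here $B=1$, $S=\{1,2\}$, and the conditional median is $g_0(x)=\cos\{2\pi\Phi(x^{[1]})\}$. Let $L$ be the Lipschitz bound in Condition 2. Write $g_0=g_{\theta_0}$, where the first layer of $\theta_0$ is the single row $(\mathrm{Lip}(g_0)/L,0,\dots,0)$.

**Theorem 4.** *Consider M2, and suppose that Condition 2 holds with $\theta_0\in\Theta_n$. Let $r_n\to\infty$, $p=o(\log n)$, and $\tau_n\ge e^{-o(p)}$. Define $\hat g$ by (2) with $\widehat W_n^\tau$ in place of $\widehat W_n$. There is $c>0$ such that $\Pr\{D(\hat g,g^*)\ge c\}\to1$ for every $\lambda_n\ge0$. If $\lambda_n=o(\min\{\tau_nr_n,1\})$, then $D(\hat g,g_0)\to0$ in probability.*

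This covers $p=(2+\delta)\log n/\log\log n$ and every rescaling by a fixed power of $p$. The proof uses an atom of the conditional distribution. We make no claim about dimension-dependent rescaling for smooth conditional densities.

**Remark 2.** The simulations of Wang et al. (2024) use unbounded responses and a small weight-clipped discriminator, so our theorems do not apply to them. They report accurate selection with $p\ge100$ in their Model M4, whose conditional median is zero. Our results suggest that this success depends on the restricted discriminator or on the training algorithm.

## References

Adler, J. and Öktem, O. (2018). Deep Bayesian inversion. *arXiv:1811.05910*.

Bellemare, M. G., Danihelka, I., Dabney, W., Mohamed, S., Lakshminarayanan, B., Hoyer, S., and Munos, R. (2017). The Cramér distance as a solution to biased Wasserstein gradients. *arXiv:1705.10743*.

Chemseddine, J., Hagemann, P., Steidl, G., and Wald, C. (2025). Conditional Wasserstein distances with applications in Bayesian OT flow matching. *Journal of Machine Learning Research*, 26.

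Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59(11):7071–7096.

Dinh, V. C. and Ho, L. S. (2020). Consistent feature selection for analytic deep neural networks. *Advances in Neural Information Processing Systems*, 33:2420–2431.

Feng, J. and Simon, N. (2017). Sparse-input neural networks for high-dimensional nonparametric regression and classification. *arXiv:1711.07592*.

Lei, J. (2020). Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli*, 26(1):767–798.

Liu, S., Zhou, X., Jiao, Y., and Huang, J. (2021). Wasserstein generative learning of conditional distribution. *arXiv:2112.10039*.

Stanczuk, J., Etmann, C., Kreusser, L. M., and Schönlieb, C.-B. (2021). Wasserstein GANs work because they fail (to approximate the Wasserstein distance). *arXiv:2103.01678*.

Wang, T., Huang, J., and Ma, S. (2024). Penalized generative variable selection. *arXiv:2402.16661*.

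Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179.

Zhu, B., Jiao, J., and Tse, D. (2020). Deconstructing generative adversarial networks. *IEEE Transactions on Information Theory*, 66(11):7155–7179.

## Appendix

### A.1 Conditions

**Condition 1.** $X\sim N(0,I_p)$ with $p\to\infty$ and $\log p\le\sqrt n$. Given $X=x$, the response has law $Q_x^{g^*}$. The generator $g^*$ is a fixed Lipschitz function of $(x^{[1]},\dots,x^{[p_s]},z)$, and all $p_s$ of these predictors are important.

**Condition 2.** There are constants $L,R>0$ and nonempty classes $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ with the following properties. Each $h\in\mathcal H_n$ is an $L$-Lipschitz map from $\mathbb R^{w}\times\mathbb R^m$ to $[-B,B]$ for some width $w=w(h)$, and $th\in\mathcal H_n$ for $0\le t\le1$. The parameter set is
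$$\Theta_n=\{(A,h):h\in\mathcal H_n,\ A\in\mathbb R^{w(h)\times p},\ \textstyle\sum_j\|A_j\|\le R\}.$$

We identify parameters that differ only by trailing zero columns. Let $g^\circ$ be a fixed Lipschitz generator that involves finitely many predictors and has important set $S^\circ$. Call it *attainable* if $D(g_{\theta_n},g^\circ)\to0$ for some $\theta_n\in\Theta_n$ whose columns outside $S^\circ$ vanish.

**Condition 3.** Both $g^*$ and $g^{\rm med}$ are attainable.

For example, $\mathcal H_n$ may consist of the ReLU networks of width and depth at most $n$ that obey the bounds in Condition 2. Condition 3 then holds for large $L$ and $R$, by piecewise linear interpolation.

### A.2 Supporting Lemmas

We use the following case of Theorem 3.1 in Lei (2020). If $\hat\mu$ is the empirical measure of $n$ independent draws from a law $\mu$ on $\mathbb R^d$ with $d\ge3$, then
$$\mathbb EW(\hat\mu,\mu)\le C\Big(\int\|v\|^3d\mu\Big)^{1/3}n^{-1/d},\tag{A.1}$$
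where $C$ is universal.

**Lemma 1.** *(i) $\mathcal T_0(a,b)=W(P_a,P_b)$, and $\mathcal T_r$ is nondecreasing and 1-Lipschitz in $r$. Also,*
$$\mathbb E\min\{\|a-b\|,r\}\le\mathcal T_r(a,b)\le\mathbb E\|a-b\|.$$

*(ii) $|\mathcal T_r(a,b)-\mathcal T_r(\tilde a,\tilde b)|\le\mathbb E\|a-\tilde a\|+\mathbb E\|b-\tilde b\|$. Consequently, $|W_r(g)-W_r(g')|\le D(g,g')$.*

*(iii) If $V$ is integrable and independent of $(a,b)$, then $\mathcal T_r((a,V),(b,V))=\mathcal T_r(a,b)$.*

*(iv) On laws $P$ supported in a fixed finite product set, $\mathcal T_r(P)$ is continuous in $P$.*

*Proof.* (i) When $r=0$, each pair $(s,\gamma)$ defines a coupling of $P_a$ and $P_b$ with the cost in (3), and $s=1$ allows every coupling. The dependence on $r$ is inherited from $c_r$. The lower bound holds because $\gamma$ has mass $\mathbb Es$ and $c_r\ge r$. For the upper bound, take $s=0$.

(ii) Keep $s$ fixed. The $s$-weighted laws of $a$ and $\tilde a$ have a coupling of cost at most $\mathbb E\|a-\tilde a\|$, and likewise for $b$ and $\tilde b$. Glue these couplings to $\gamma$, and use that $c_r$ is 1-Lipschitz in each argument. For the consequence, couple the two generated responses optimally given $X$, conditionally independently of $Y$.

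(iii) Projecting $\gamma$ gives one inequality. For the other, take $s$ to be a function of $(a,b)$, and extend $\gamma$ by giving both endpoints the same independent copy of $V$.

(iv) With $\sigma=(1-s)P$, problem (3) is the linear program
$$\min\sum_{\alpha,\beta}\{\sigma(\alpha,\beta)\|\alpha-\beta\|+\gamma(\alpha,\beta)c_r(\alpha,\beta)\},\tag{A.2}$$
where $0\le\sigma\le P$, $\gamma\ge0$, and $\sigma+\gamma$ has the marginals of $P$. It is always feasible, and its right-hand side is linear in $P$. By linear programming duality, its value is a maximum of finitely many linear functions of $P$. ∎

In the next two lemmas, $V_1,\dots,V_n$ are independent $N(0,I_q)$ vectors and $q\to\infty$. Call $i$ *$t$-crowded* if $\|V_i-V_j\|\le t$ for some $j\ne i$. We use the standard bound $\Pr\{\pm(\chi_q^2/q-1)>\delta\}\le e^{-q\delta^2/8}$ for $0<\delta\le1$.

**Lemma 2.** *Fix $\delta\in(0,1)$. If $t=o(\sqrt q)$ and $t\le(1-\delta)\sqrt q\,n^{-1/q}$, the expected fraction of $t$-crowded indices is at most $2e^{-cq}$ for large $q$, where $c=c(\delta)>0$.*

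*Proof.* Outside an event of probability at most $e^{-cq}$, we have $\|V_1\|\ge(1-\delta/4)\sqrt q$. For large $q$, all points within distance $t$ of $V_1$ then have squared norm at least $(1-\delta)q$. A ball of radius $t$ has volume at most $(2\pi e/q)^{q/2}t^q$. Given such a $V_1$, a union bound shows that index 1 is crowded with probability at most
$$n(t/\sqrt q)^qe^{\delta q/2}\le\{(1-\delta)e^{\delta/2}\}^q\le e^{-\delta q/2}.\qquad∎$$

The next lemma shows that a complete matching attains the nearest neighbor distance, with the same leading constant. Its truncation and variance argument follows the soft covering method of information theory (Wyner, 1975; Cuff, 2013).

**Lemma 3.** *Let $w,w'$ be deterministic probability vectors with entries at most $1/M$, where $M^{1/q}\to\infty$. For fixed vectors $\alpha,\beta$, uniformly in $w,w'$,*
$$\mathbb E\,W\Big(\sum_iw_i\delta_{(\alpha,V_i)},\sum_iw_i'\delta_{(\beta,V_i)}\Big)\le\big\{\|\alpha-\beta\|^2+(1+o(1))qM^{-2/q}\big\}^{1/2}+o(1).$$

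*Proof.* Put $\delta=q^{-1/4}$, $\vartheta=e^{2\delta}M^{-1/q}\to0$, and $\varrho=(1-\vartheta^2)^{1/2}$. Let $V'=\varrho V+\vartheta N$, where $V$ and $N$ are independent $N(0,I_q)$ vectors. Then
$$\mathbb E\|V-V'\|^2=2q(1-\varrho)=(1+o(1))qM^{-2/q}.$$
The density of $(V,V')$ with respect to the product of its marginals is the symmetric function
$$\Lambda(v,v')=\vartheta^{-q}\exp\Big\{\frac{\|v'\|^2}2-\frac{\|v'-\varrho v\|^2}{2\vartheta^2}\Big\}.$$
Let $\bar\Lambda=\Lambda\mathbb 1\{\Lambda\le Me^{-\delta q}\}$. Since $\vartheta^{-q}=Me^{-2\delta q}$,
$$1-\mathbb E\bar\Lambda(V_1,V_2)=\Pr(\|V'\|^2-\|N\|^2>2\delta q)\le2e^{-q\delta^2/8}.$$

Define $\gamma_{ij}=w_iw_j'\bar\Lambda(V_i,V_j)$ for $i\ne j$, and $\gamma_{ii}=0$. Its row sums are $w_iR_i$, where $R_i=\sum_{j\ne i}w_j'\bar\Lambda(V_i,V_j)$. Given $V_i$, the mean of $R_i$ lies in $[0,1]$, and its variance is at most $Me^{-\delta q}\sum_j(w'_j)^2\le e^{-\delta q}$. Therefore
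$$\mathbb E(1-R_i)^2\le e^{-\delta q}+\mathbb E(1-R_i)\le e^{-\delta q}+M^{-1}+2e^{-q\delta^2/8}\le4e^{-\sqrt q/8}.$$
The same bound holds for $R_j'$, where $w_j'R_j'$ are the column sums.

For a 1-Lipschitz $f$ with $f(\alpha,0)=0$, the difference $\sum_iw_if(\alpha,V_i)-\sum_jw_j'f(\beta,V_j)$ is at most
$$\sum_{i,j}\gamma_{ij}\|(\alpha,V_i)-(\beta,V_j)\|+\sum_iw_i|1-R_i|\,\|V_i\|+\sum_jw_j'|1-R_j'|(\|\alpha-\beta\|+\|V_j\|).$$
This bound does not depend on $f$. Since $\bar\Lambda\le\Lambda$, Jensen's inequality bounds the mean of the first term by $(\|\alpha-\beta\|^2+\mathbb E\|V-V'\|^2)^{1/2}$. By the Cauchy–Schwarz inequality, the other two terms have mean $O(\sqrt q\,e^{-\sqrt q/16})$. ∎

For $\theta\in\Theta_n$ and $k\le p-p_s$, let $T$ consist of $S$ and the indices of the $k$ largest columns of $A$ outside $S$. Let $g_\theta^T$ be obtained by setting the other columns to zero. Put
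$$\zeta_n=\max_{j,j'}\Big|\frac1n\sum_iX_i^{[j]}X_i^{[j']}-\mathbb 1\{j=j'\}\Big|.$$
Bernstein's inequality and $\log p\le\sqrt n$ give $\mathbb E\zeta_n\lesssim n^{-1/4}$.

**Lemma 4.** *Suppose that Conditions 1–2 hold.*

*(i) For every $\theta\in\Theta_n$, both the population mean and the sample mean of $|g_\theta-g_\theta^T|$ are at most $LR(k^{-1}+\zeta_n)^{1/2}$.*

*(ii) If $p\ge\log n/\log\log n$, then for every $\kappa>0$, with a constant independent of $\kappa$ and with $g=g_\theta$,*
$$\mathbb E\sup_{\theta\in\Theta_n}\Big|\frac1{nK}\sum_{i,l}\min\{|G_{il}-Y_i|,\kappa\}-\mathbb E\min\{|G-Y|,\kappa\}\Big|\lesssim(\log n)^{-1/3}.$$

*Proof.* (i) Each discarded column has norm at most $R/k$, so $\sum_{j\notin T}\|A_j\|^2\le R^2/k$. This sum is the population mean of $\|\sum_{j\notin T}A_jX^{[j]}\|^2$. Expanding the square shows that the sample mean exceeds it by at most $R^2\zeta_n$. Now apply the Lipschitz bound and the Cauchy–Schwarz inequality.

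(ii) By averaging over $l$, it suffices to take $K=1$. Let $k=\lceil(\log n)^{2/3}\rceil$. By (i), replacing $g_\theta$ by $g_\theta^T$ costs $O((\log n)^{-1/3})$ in expectation. For a fixed $T$, the summands are functions of $k+p_s+m+1$ coordinates, with values in $[0,2B]$ and a common Lipschitz constant. By (A.1), the expected supremum for this $T$ is $O(\sqrt k\,n^{-1/(k+p_s+m+1)})$. There are at most $p^k$ sets $T$. By the bounded differences inequality, maximizing over them adds $O(\sqrt{k\log p/n})$. Both terms are $o((\log n)^{-1/3})$. ∎

Call $g^\circ$ a *separated minimizer* of $W_r$ if two properties hold. First, $W_r(g_\theta)\ge W_r(g^\circ)$ for all $n$ and $\theta\in\Theta_n$. Second, for each $\delta>0$ there is $\eta>0$, independent of $n$, such that $W_r(g_\theta)\le W_r(g^\circ)+\eta$ implies $D(g_\theta,g^\circ)\le\delta$.

**Lemma 5.** *Under Conditions 1–2, $W_0(g)\le D(g,g^*)$, the generator $g^*$ is a separated minimizer of $W_0$, and $g^{\rm med}$ is a separated minimizer of $W_\infty$.*

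*Proof.* The inequality follows from Lemma 1(ii) and $W_0(g^*)=0$. Take a finite $\delta$-net $\Psi$, in the supremum norm, of the 1-Lipschitz functions on $[-B,B]$ that vanish at zero. For $\psi\in\Psi$, let $u_\psi(x)=\int\psi\,d(Q_x^{g_\theta}-Q_x^{g^*})$. This function is bounded by $2B$ and has Lipschitz constant at most $LR+\mathrm{Lip}(g^*)$. Testing the two joint laws against $u_\psi(x)\psi(y)$ gives $\mathbb Eu_\psi(X)^2\le CW_0(g_\theta)$, with $C$ independent of $p$. Hence
$$D(g_\theta,g^*)\le2\delta+|\Psi|\{CW_0(g_\theta)\}^{1/2},$$
which proves the second claim.

Next, let $\Gamma_x(u)=\mathbb E[|u-Y|-|g^{\rm med}(x)-Y|\mid X=x]$. This function is convex and nonnegative, and it vanishes only at $g^{\rm med}(x)$. Thus $\Gamma^\delta(x)=\min_\pm\Gamma_x(g^{\rm med}(x)\pm\delta)$ is positive, and the law of $\Gamma^\delta(X)$ does not depend on $p$. For every $v>0$,
$$D(g,g^{\rm med})\le\delta+2B\Pr\{\Gamma^\delta(X)\le v\}+\frac{2B}v\{W_\infty(g)-W_\infty(g^{\rm med})\}.$$
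Choosing $\delta$ small and then $v$ small proves the third claim. ∎

The next proof compares a network with the one obtained by deleting its unimportant columns, an idea taken from Dinh and Ho (2020). A Gaussian small ball bound lets us do without their analyticity assumption.

**Lemma 6.** *Suppose that Conditions 1–2 hold and $\epsilon_n\to0$. Let $g^\circ$ be an attainable separated minimizer of $W_r$ with important set $S^\circ$. If $\lambda_n\to0$, then $D(\hat g,g^\circ)\to0$ in probability. If $\lambda_n\to0$ slowly enough, the estimator selects $S^\circ$.*

*Proof.* Let $\Theta^\circ$ be the set of parameters in $\bigcup_n\Theta_n$ whose columns outside $S^\circ$ vanish. Define
$$J^\circ=\lim_{\delta\downarrow0}\inf\{J(\theta):\theta\in\Theta^\circ,\ D(g_\theta,g^\circ)\le\delta\}\le R.$$
Since the classes $\mathcal H_n$ increase, there are $\theta_n^\circ\in\Theta_n$ with $J(\theta_n^\circ)\to J^\circ$ and $a_n:=D(g_{\theta_n^\circ},g^\circ)\to0$. Comparing $\hat\theta$ with $\theta_n^\circ$ in (2) gives
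$$\{W_r(\hat g)-W_r(g^\circ)\}+\lambda_nJ(\hat\theta)\le\lambda_nJ(\theta_n^\circ)+a_n+O_P(\epsilon_n).$$
Separation yields the first claim. If also $\lambda_n/(a_n+\epsilon_n)\to\infty$, then
$$J(\hat\theta)\le J^\circ+o_P(1).\tag{A.3}$$

For $j\in S^\circ$, obtain $X^{(j)}$ from $X$ by independently resampling coordinate $j$. Importance, continuity, and the triangle inequality give, for every $\theta$,
$$0<\mathbb EW(Q_X^{g^\circ},Q_{X^{(j)}}^{g^\circ})\le2D(g_\theta,g^\circ)+2L\|A_j\|.\tag{A.4}$$
So these columns of $\hat A$ stay away from zero.

For the other columns, let $\theta'=(A',h)$ be $\theta$ with the columns outside $S^\circ$ set to zero. Fix $\delta>0$ and let $\mathcal E=\{\|(A-A')X\|\le\delta\}$. Take the $\lceil8R^2/\delta^2\rceil$ largest columns of $A-A'$. They contribute at most $\delta/2$ to this norm when the corresponding coordinates of $X$ lie in $[-\delta/(2R),\delta/(2R)]$. The other columns contribute an independent vector with mean squared norm at most $\delta^2/8$, so its norm is at most $\delta/2$ with probability at least $1/2$. Thus $\Pr(\mathcal E)\ge b_\delta>0$, uniformly in $p$ and $\theta$.

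The event $\mathcal E$ is independent of the coordinates in $S^\circ$, which determine $Q_X^{g_{\theta'}}$ and $Q_X^{g^\circ}$. On $\mathcal E$ we have $|g_\theta-g_{\theta'}|\le L\delta$. Conditioning on $\mathcal E$ therefore gives
$$D(g_{\theta'},g^\circ)\le L\delta+D(g_\theta,g^\circ)/b_\delta.$$
It follows that $D(g_{\hat\theta'},g^\circ)\to0$ in probability, and hence $J(\hat\theta')\ge J^\circ-o_P(1)$. Subtracting this from (A.3) gives $\sum_{j\notin S^\circ}\|\hat A_j\|=o_P(1)$. ∎

### A.3 Proof of Theorem 1

We first treat the two outer ranges of $r$, and then the transition in three further steps.

*Step 1. The case $r=0$.* The maps $(x,z)\mapsto(x,g_\theta(x,z))$ are $(1+L+LR)$-Lipschitz. Apply (A.1) to the samples $(X_i,Y_i)$ and $(X_i,Z_{il})$, and average over $l$ using the convexity of $W$. The triangle inequality gives
$$\epsilon_n\lesssim\sqrt p\,n^{-1/(p+m)}=r_n^{p/(p+m)}p^{m/(2(p+m))}\lesssim\sqrt{r_n}.$$

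*Step 2. The case $2B<r\le\infty$.* By (4), $p\ge2\log n/\log\log n$ for large $n$. Let $F_n$ be the fraction of $2B$-crowded indices among $X_1,\dots,X_n$. If $i$ is not crowded, every real point is at distance at least $|G_{il}-Y_i|$ from $(X_i,G_{il})$. Matching every generated point to its own observation is feasible. Hence, for every generator,
$$0\le\frac1{nK}\sum_{i,l}|G_{il}-Y_i|-\widehat W_n(g)\le2BF_n.$$
Lemma 2 and Lemma 4(ii) with $\kappa=2B$ give $\epsilon_n\lesssim(\log n)^{-1/3}$.

In the remaining steps, $0<r<\infty$. By (4), $p\sim2\log n/\log\log n$. Consequently, if $p-q$ is fixed, then $\sqrt q\,n^{-1/q}\to r$.

*Step 3. Lower bound for a fixed generator.* Fix a finite set $T\supseteq S$ and a generator $g$ that uses only these predictors. Write $X_i=(U_i,V_i)$, where $U_i$ holds the coordinates in $T$ and $V_i\in\mathbb R^q$. Put $a_{il}=(U_i,G_{il})$ and $b_i=(U_i,Y_i)$. These vectors are jointly independent of all the $V_i$. By Lemma 1(iii), $W_r(g)=\mathcal T_r(a_{11},b_1)$. We show that
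$$\mathbb E\widehat W_n(g)\to W_r(g).\tag{A.5}$$
Round the $a_{il}$ and $b_i$ to a fixed finite set, with arbitrarily small mean error. By the triangle inequality and Lemma 1(ii), both sides of (A.5) change by at most the total mean error. We may therefore assume that $(a_{il},b_i)$ has a fixed, finitely supported law $P$. The empirical law $\hat P$ of these $nK$ pairs converges to $P$ in probability.

Take an optimal coupling of the two samples. Let $\sigma(\alpha,\beta)$ be the mass sent from points $(i,l)$ to points $j=i$ with $(a_{il},b_j)=(\alpha,\beta)$. Define $\gamma$ in the same way for $j\ne i$. Then $(\sigma,\gamma)$ is feasible in (A.2) for $\hat P$.

Fix $0<t<r$, and let $F_n$ be the fraction of $t$-crowded indices among the $V_i$. A move from an uncrowded $i$ to $j\ne i$ costs at least $c_t(a_{il},b_j)$. Any move costs at least $c_t(a_{il},b_j)-t$. Thus
$$\widehat W_n(g)\ge\mathcal T_t(\hat P)-tF_n.$$
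Lemmas 1(iv) and 2 give $\liminf\mathbb E\widehat W_n(g)\ge\mathcal T_t(P)$. Now let $t\uparrow r$.

*Step 4. Upper bound for a fixed generator.* By convexity of $W$, it suffices to take $K=1$. Condition on all pairs $(a_i,b_i)$, and let $(\sigma,\gamma)$ solve (A.2) for $\hat P$. Put $s_i=1-\sigma(a_i,b_i)/\hat P(a_i,b_i)$. Send mass $(1-s_i)/n$ from each generated point to its own observation. This costs $\sum\sigma(\alpha,\beta)\|\alpha-\beta\|$.

Let $\gamma_1,\gamma_2$ be the marginals of $\gamma$. Where they are positive, define the probability vectors
$$w_i^\alpha=\frac{s_i\mathbb 1\{a_i=\alpha\}}{n\gamma_1(\alpha)},\qquad\tilde w_i^\beta=\frac{s_i\mathbb 1\{b_i=\beta\}}{n\gamma_2(\beta)}.$$
The measures that remain to be matched are
$$\sum_{\alpha,\beta}\gamma(\alpha,\beta)\sum_iw_i^\alpha\delta_{(\alpha,V_i)}\quad\text{and}\quad\sum_{\alpha,\beta}\gamma(\alpha,\beta)\sum_i\tilde w_i^\beta\delta_{(\beta,V_i)}.$$
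Match them term by term. If $\gamma(\alpha,\beta)\ge1/q$, Lemma 3 applies with $M=n/q$ and bounds the expected cost per unit mass by $c_r(\alpha,\beta)+o(1)$. Each of the finitely many other terms has expected cost at most $(\|\alpha-\beta\|+2\sqrt q)/q=o(1)$. Hence $\mathbb E\widehat W_n(g)\le\mathbb E\mathcal T_r(\hat P)+o(1)$, and (A.5) follows.

*Step 5. Uniformity.* The loss $\widehat W_n$ is 1-Lipschitz with respect to the sample mean of $|g-g'|$. The same is true of $W_r$ with respect to the population mean. Fix $k$ and $\delta>0$. By Lemma 4(i), replacing $g_\theta$ by $g_\theta^T$ changes $\epsilon_n$ by at most $2LRk^{-1/2}+o(1)$.

Each $g_\theta^T$ is a bounded $L(1+R)$-Lipschitz function of $v=(x_T,z)$, which has the fixed dimension $d=k+p_s+m$. Apply the Arzelà–Ascoli theorem on a sufficiently large ball. It gives a finite family $\mathcal F$ of such functions that approximates each of them within $\delta(1+\|v\|^2/d)$ at every $v$. The sample mean of $\|x_T\|^2$ is at most $|T|(1+\zeta_n)$ for all $T$. So passing to $\mathcal F$ changes $\epsilon_n$ by at most $4\delta+o(1)$.

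At most $p^k|\mathcal F|$ generators $g=f(x_T,z)$ remain. By symmetry of the unimportant coordinates, neither side of (A.5) depends on $T$, so (A.5) holds uniformly over these generators. Resampling observation $i$ together with its noise changes $\widehat W_n(g)$ by at most $2(\|X_i-X_i'\|+2B)/n$. The Efron–Stein inequality gives $\operatorname{Var}\widehat W_n(g)\lesssim p/n$. Therefore
$$\mathbb E\max_g|\widehat W_n(g)-\mathbb E\widehat W_n(g)|\lesssim(p^{k+1}|\mathcal F|/n)^{1/2}\to0.$$
Letting $n\to\infty$, then $\delta\downarrow0$, and then $k\to\infty$ completes the proof. ∎

### A.4 Proof of Theorem 2

Part (i) follows from Theorem 1 and Lemmas 5–6. For (ii), we may treat $r$ as finite, since $W_\infty=W_{2B}$.

*Step 1. Shrinking the true generator lowers $W_r$.* Let $G=g^*(X,Z)$, $d=G-Y$, and $s=\mathbb 1\{|d|>r\}$. Given $X$, the pair $(G,Y)$ is exchangeable. Hence $(X,G)$ and $(X,Y)$ have the same $s$-weighted law.

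For $0<t<1$, evaluate (3) for the generator $(1-t)g^*$ with this $s$. Take $\gamma$ to be the $s$-weighted law of $((X,(1-t)G),(X,G))$. This gives
$$W_r((1-t)g^*)\le\mathbb E[(1-s)|d-tG|]+r\,\mathbb Es+\frac{t^2B^2}{2r}.$$
By exchangeability, $|d-tG|$ can be replaced inside the expectation by
$$\frac{|d-tG|+|d+tY|}2=\max\Big\{\Big(1-\frac t2\Big)|d|,\frac{t|G+Y|}2\Big\}\le\Big(1-\frac t2\Big)|d|+tB\,\mathbb 1\{|d|\le2tB\}.$$
Lemma 1(i) gives $W_r(g^*)\ge\mathbb E[(1-s)|d|]+r\,\mathbb Es$. Thus
$$\eta:=W_r(g^*)-W_r((1-t)g^*)\ge\frac t2\mathbb E[|d|\mathbb 1\{|d|\le r\}]-tB\Pr(|d|\le2tB)-\frac{t^2B^2}{2r}.$$
There are no conditional atoms, so $\Pr(d=0)=0$. Also $\Pr(|d|\le r)>0$, because $G$ and $Y$ are conditionally independent and identically distributed. The first term is therefore a positive multiple of $t$, while the other two are $o(t)$. Fix $t$ small enough that $\eta>0$. By Lemma 1(iii), $\eta$ does not depend on $p$.

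*Step 2. Conclusion.* The parameter $(\hat A,(1-t)\hat h)$ belongs to $\Theta_n$ and has the same penalty as $\hat\theta$. Whatever $\lambda_n$ is, we have $\widehat W_n(\hat g)\le\widehat W_n((1-t)\hat g)$. Lemma 1(ii) now gives
$$\eta\le2D(\hat g,g^*)+2\sup_{\theta\in\Theta_n}|\widehat W_n(g_\theta)-W_r(g_\theta)|.$$
By Theorem 1, the claim holds with $c=\eta/4$. ∎

### A.5 Proof of Theorem 3

Part (i) follows from Theorem 1 and Lemmas 5–6, since $W_r=W_\infty$.

For (ii), testing against $|y|$ gives $W_0(0)\ge\mathbb E|Y|$. By Lemma 1(i), $W_r(0)=\mathbb E|Y|$ for all $r$. Define
$$r_c=\inf\Big\{r:W_r(g_\theta)\ge\mathbb E|Y|\text{ for all }\theta\in\textstyle\bigcup_n\Theta_n\Big\}.$$
By monotonicity and continuity in $r$, the inequality holds exactly when $r\ge r_c$. It holds at $r=2B$, because the conditional median is zero. It fails for $r<\mathbb E|Y|$, because $W_r(g^*)\le r$ and $g^*$ is attainable. Hence $\mathbb E|Y|\le r_c\le2B$.

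Suppose that $r<r_c$. Some fixed $\theta$ satisfies $W_r(g_\theta)<\mathbb E|Y|$ and belongs to $\Theta_n$ for all large $n$. If $\lambda_n\to0$, then $W_r(\hat g)\le W_r(g_\theta)+o_P(1)$. The claim follows from $D(\hat g,0)\ge\mathbb E|Y|-W_r(\hat g)$.

Suppose that $r>r_c$. We first show that zero is a separated minimizer of $W_r$. For $r=\infty$ this is Lemma 5, so let $r$ be finite. If $W_r(g_\theta)<\mathbb E|Y|+\eta$ with $\eta\le1$, choose $(s,\gamma)$ in (3) with cost below this value. The same pair has cost at least $\mathbb E|Y|$ at $r_c$. By the Cauchy–Schwarz inequality and $\int c_r\,d\gamma\le B+1$,
$$\eta\ge\int(c_r-c_{r_c})\,d\gamma\ge\frac{r^2-r_c^2}2\int\frac{d\gamma}{c_r}\ge\frac{(r^2-r_c^2)(\mathbb Es)^2}{2(B+1)}.$$
It follows that
$$W_\infty(g_\theta)\le\mathbb E|Y|+\eta+2B\,\mathbb Es\le W_\infty(0)+C\sqrt\eta,$$
and Lemma 5 gives separation. Finally, comparing $\hat\theta$ with $(A,h)=(0,0)$ yields
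$$\{W_r(\hat g)-W_r(0)\}+\lambda_nJ(\hat\theta)\le O_P(\epsilon_n).$$
Both terms on the left are nonnegative, which proves both claims. ∎

### A.6 Proof of Proposition 1

By the chi-square bound and a union bound, with probability tending to one,
$$\sqrt p\le\|X_i-X_j\|\le\tfrac32\sqrt p\quad\text{for all }i\ne j.$$
Work on this event, with $\sqrt p>8B$. Suppose that a coupling sends mass both from some $j\ne i$ to $i$ and from $i$ to some $k\ne i$. These two moves cost at least $2\sqrt p$ per unit mass. Replacing them by moves from $i$ to $i$ and from $j$ to $k$ costs at most $4B+\frac32\sqrt p$, which is smaller. An optimal coupling therefore keeps mass $\min\{1/n,\omega_i\}$ at observation $i$.

The product in the definition of $\omega_{(i)}$ is at least $(n-i+1)/n$, and normalization can only increase the weights. Hence $\min\{1/n,\omega_i\}=\Delta_i/n$. The retained mass costs $(nK)^{-1}\sum_{i,l}\Delta_i|G_{il}-Y_i|$.

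In the predictor coordinates, the remaining mass is moved from the positive part of $\sum_i(1/n-\omega_i)\delta_{X_i}$ to its negative part. By duality, the least cost of doing so is $C_n$. Including the response coordinate lengthens each such move by an amount between zero and $(2B)^2/(2\sqrt p)$. ∎

### A.7 Proof of Theorem 4

Write $\tau=\tau_n$ and $\kappa=\min\{\tau r_n,2\}$. Define the metric $d_\kappa(y,y')=\min\{|y-y'|/\kappa,1\}$, and let $e_n=\mathbb Ed_\kappa(g_0(X),Y)$.

*Step 1. Lower bound for all generators.* Apply Lemma 2 to the $X_i$ with $t=(1-\delta)r_n$, which is $o(\sqrt p)$ because $p=o(\log n)$. In the rescaled metric, a generated point with an uncrowded index is at distance at least $(1-\delta)\kappa\,d_\kappa(G_{il},Y_i)$ from every real point.

Put $\kappa'=\max\{\kappa,(\log n)^{-1/4}\}$, so that $d_\kappa\ge d_{\kappa'}$. Apply Lemma 4(ii) at $\kappa'$ and let $\delta\downarrow0$. Uniformly in $\theta$,
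$$\widehat W_n^\tau(g_\theta)/\kappa\ge\mathbb Ed_{\kappa'}(G,Y)-o_P(1).$$
Given $(X,G)$, the event $Y=g_0(X)$ has probability at least $\Phi(1)>3/4$. On that event, $d_{\kappa'}(G,Y)-d_{\kappa'}(g_0,Y)$ equals $d_{\kappa'}(G,g_0)$. Otherwise it is at least $-d_{\kappa'}(G,g_0)$. Moreover, $d_{\kappa'}(G,g_0)\ge|G-g_0|/2$, and
$$0\le e_n-\mathbb Ed_{\kappa'}(g_0,Y)\le\Pr\{0<|g_0-Y|\le(\log n)^{-1/4}\}\to0.$$
Therefore, uniformly in $\theta$,
$$\widehat W_n^\tau(g_\theta)/\kappa\ge e_n+\tfrac14D(g_\theta,g_0)-o_P(1).\tag{A.6}$$

*Step 2. Upper bound at $g_0$.* We show that $\mathbb E\widehat W_n^\tau(g_0)\le\kappa\{e_n+o(1)\}$. If $\kappa=2$, match each point to its own observation. Otherwise $\kappa=\tau r_n$, so $\tau=o(\kappa)$.

The angle $\phi=2\pi\Phi(X^{[1]})$ is uniform modulo $2\pi$ and independent of $\xi$. Replacing it by $-\phi-\xi$ shows that $(g_0(X),Y)$ is exchangeable. Match the indices with $|g_0(X_i)-Y_i|\le\kappa$ to themselves. Cut $[-1,1]$ into $H=\lceil2/\tau\rceil$ equal intervals. Among the remaining indices, let $N_I$ and $N_I'$ count the generated and real responses in interval $I$. These counts have the same mean, so $\mathbb E|N_I-N_I'|\le\sqrt n$.

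Set $M=n\tau/(Hp)=ne^{-o(p)}$. In each interval with $\min\{N_I,N_I'\}\ge M$, choose that many points from each sample without looking at the last $q=p-2$ predictors. Conditional on the responses and the first two predictors, Lemma 3 with $\alpha=\beta$ couples the chosen points. Its expected cost in the last $q$ rescaled coordinates is at most $\tau r_n(1+o(1))$ per unit mass. The response coordinate adds at most $\tau$.

The expected fraction of points still unmatched is at most $H/\sqrt n+HM/n=O(\tau/p)$, since $\tau=n^{-o(1)}$. Match them in the order of their indices. In the response and the last $q$ coordinates, their total expected cost is $O(\tau/p)(2+\tau\sqrt{2p})=O(\tau)$. The first two coordinates contribute $O(\tau)$ in expectation under any coupling. Adding these costs proves the bound.

Since $\widehat W_n^\tau(g_0)/\kappa-e_n\ge-1$, this bound and (A.6) at $\theta_0$ give
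$$\widehat W_n^\tau(g_0)/\kappa=e_n+o_P(1).\tag{A.7}$$
If $\lambda_n=o(\kappa)$, comparing $\hat\theta$ with $\theta_0$ and using (A.6)–(A.7) shows that $D(\hat g,g_0)\to0$ in probability.

*Step 3. Arbitrary tuning.* We claim that, for some $c>0$, $D(g_\theta,g^*)\le c$ implies $J(\theta)\ge J(\theta_0)$. Otherwise there is a sequence of parameters with $D(g_\theta,g^*)\to0$ and $J(\theta)<\mathrm{Lip}(g_0)/L$.

The median $m_\theta(x)$ of $Q_x^{g_\theta}$ is $L\|A_1\|$-Lipschitz in $x^{[1]}$. The law $Q_x^{g^*}$ has mass at least $3/4$ at $g_0(x)$. Any coupling of the two laws thus moves mass at least $1/4$ over a distance of at least $|m_\theta(x)-g_0(x)|$. Hence $\mathbb E|m_\theta-g_0|\le4D(g_\theta,g^*)\to0$. With $X^{(1)}$ as in (A.4), it follows that
$$\mathbb E\big(|g_0(X)-g_0(X^{(1)})|-L\|A_1\|\,\|X-X^{(1)}\|\big)_+\to0.$$
By continuity of $g_0$, this forces $\liminf L\|A_1\|\ge\mathrm{Lip}(g_0)$. By (A.4), also $\liminf\|A_2\|>0$. Together these contradict the bound on $J(\theta)$, and the claim follows.

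Decrease $c$ so that $c\le D(g^*,g_0)/2$. On the event $D(\hat g,g^*)\le c$, we have $D(\hat g,g_0)\ge c$. On the same event, the claim and (2) give $\widehat W_n^\tau(\hat g)\le\widehat W_n^\tau(g_0)$ for every $\lambda_n\ge0$. By (A.6)–(A.7), the probability of this event tends to zero. ∎
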